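\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\PP}[1]{\mathsf{P}_{(#1)}}
\newcommand{\CLD}{\mathsf{C}^{\mathrm{LD}}}

\begin{document}

\title{A Short Proof of Sufficient Conditions for Energy-Efficient Scheduling in Linear Deterministic Half-Duplex Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the linear deterministic diamond network with $n$ interconnected half-duplex relays. Jain, Cardone and Mohajer proved that, if a certain matrix is nonsingular and one of its minors satisfies a sign condition, then the approximate capacity is attained by an explicit schedule in which no two relays transmit together. A short, self-contained proof of this theorem is given, with the same hypotheses and the same closed form expressions. The upper bound on the rate of a competing schedule comes from a single cut, placed just after the last relay that transmits longer than in the explicit schedule. The explicit transmit times are non-negative because their positive parts solve the same nonsingular linear system. The proof uses no dual variables and no case analysis for equal link capacities.
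\end{abstract}

\section{Introduction}

A half-duplex relay must divide its time between listening and transmitting. A network with $n$ such relays has $2^n$ states, and a \emph{schedule} assigns a fraction of time to each of them. The best schedule solves a linear program with one variable for each state and one constraint for each of the $2^n$ cuts. The value of this program is called the \emph{approximate capacity}. It is natural to ask when the solution can be written down explicitly.

Jain, Cardone and Mohajer~\cite{JCM21} gave sufficient conditions for linear deterministic diamond networks with interconnected relays. They consider the $n+1$ states with at most one transmitting relay, and the linear system that gives $n+1$ nested cuts the same value. If this system is nonsingular, and its solution assigns non-negative time to the state in which all relays listen, then that solution is an optimal schedule.

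In this work, we give a simpler proof of their theorem. The proof in~\cite{JCM21} verifies the Karush--Kuhn--Tucker (KKT) conditions of a relaxed program. Most of it is spent on the signs of the primal and dual variables, through two inductions and an analysis of ties among the link capacities~\cite[Appendices A--D]{JCM21}. We replace the KKT argument and both inductions by two observations.
\begin{enumerate}
\item Order the relays by their links from the source. Given any schedule, cut the network just after the last relay that transmits longer than in the candidate solution. This one cut shows that the schedule does no better than the candidate.
\item Replace the negative transmit times of the candidate, if any, by zero, and arrange the nested cuts in a \emph{cycle}. Each cut value is then at least the preceding one, so all are equal. By nonsingularity, nothing was replaced.
\end{enumerate}
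All the rank properties that we need are proved below. The only outside tools are Cramer's rule and dimension counting.

\smallskip
\noindent\textbf{Related Work.}
The linear deterministic model is due to Avestimehr, Diggavi and Tse~\cite{ADT11}. Its cut function is submodular~\cite{PE}, and Cardone, Tuninetti and Knopp~\cite{CTK16} used submodularity and nested cuts to prove that some set of $n+1$ states always suffices. The theorem of~\cite{JCM21} extends earlier results on non-interconnected relays~\cite{JECM19} and on two relays~\cite{JCMitw}. Its authors return to the subject in~\cite{JCM22}, allowing a direct source--destination link. We did not have access to the text of~\cite{JCM22}, so our comparisons refer to~\cite{JCM21}.

From~\cite{JCM21} we keep the candidate schedule, the nested cuts, and the use of submodularity in both the state and the cut. Proposition~\ref{prop:rank} is the classical rank inequality of linking systems~\cite{Schrijver79}. The facts in Proposition~\ref{prop:G} appear in~\cite[Proposition~1 and Lemma~1]{JCM21}. Section~\ref{sec:feas} is a shorter form of~\cite[Proposition~6]{JCM21}, following the argument behind Edmonds' greedy algorithm~\cite{Edmonds70}. Taking positive parts is a standard way to obtain a non-negative invariant vector of a finite Markov chain; see~\cite{BP94} for background on such matrices. Our contributions are the choice of cut in the first observation and the cyclic arrangement that makes this device apply in the second.

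\smallskip
\noindent\textbf{Paper Organization.}
Section~\ref{sec:model} defines the network and the linear program. Section~\ref{sec:main} states the theorem and establishes two properties of the cut values. Section~\ref{sec:proof} proves the theorem.

\section{Notation and System Model}
\label{sec:model}

\noindent\emph{Notation:} We write $[i:m]=\{i,\ldots,m\}$, which is empty for $i>m$, and $[m]=[1:m]$. Complements are taken in $[n]$. Inequalities between vectors are entrywise. A set function $g$ is \emph{submodular} if $g(A)+g(B)\geq g(A\cup B)+g(A\cap B)$ for all $A$ and $B$.

The network has a source $s$, a destination $d$, and relays $1,\ldots,n$. The link from $j\in\{s\}\cup[n]$ to $i\in\{d\}\cup[n]$ has integer capacity $\eta_{ij}\geq0$, with $\eta_{ds}=\eta_{ii}=0$. Let $\eta=\max_{i,j}\eta_{ij}$, and let $\bD$ be the $\eta\times\eta$ down-shift matrix over $\mathbb{F}_2$. The nonzero rows of $\bD^{\eta-m}$ are thus the first $m$ unit vectors. A \emph{state} is the set $\cS\subseteq[n]$ of transmitting relays. In state $\cS$, each node $i\in\{d\}\cup\cS^c$ observes
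\[
Y_i=\sum_{j\in\{s\}\cup\cS}\bD^{\eta-\eta_{ij}}X_j,
\qquad X_j\in\mathbb{F}_2^{\eta}.
\]

Let $\bH$ be the block matrix whose $(i,j)$ block is $\bD^{\eta-\eta_{ij}}$. For $A,B\subseteq[n]$, let $r(A,B)$ be the rank of its submatrix with row blocks $\{d\}\cup A$ and column blocks $\{s\}\cup B$. This rank is non-decreasing in $A$ and in $B$, and
\begin{equation}\label{eq:source}
r(A,\varnothing)=\max_{i\in\{d\}\cup A}\eta_{is}.
\end{equation}
A \emph{cut} is the set $\Omega\subseteq[n]$ of relays placed with the source. Its value in state $\cS$ is
\begin{equation}\label{eq:f}
f^{\Omega}_{\cS}=r(\Omega^c\cap\cS^c,\ \Omega\cap\cS).
\end{equation}
A \emph{schedule} is a real vector $\bm{\lambda}=(\lambda_{\cS})_{\cS\subseteq[n]}$ with $\lambda_{\cS}\geq0$ and $\sum_{\cS}\lambda_{\cS}\leq1$. The approximate capacity is the following maximum over schedules:
\begin{equation}\label{eq:C}
\CLD=\max_{\bm{\lambda}}\ \min_{\Omega\subseteq[n]}\ \sum_{\cS\subseteq[n]}\lambda_{\cS}f^{\Omega}_{\cS}.
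\end{equation}

\section{Main Result: Sufficient Conditions for One Transmitting Relay at a Time}
\label{sec:main}

Label the relays so that $\eta_{1s}\leq\cdots\leq\eta_{ns}$; ties and zero capacities are allowed. Let
\[
\mathbb{S}=\{\{1\},\ldots,\{n\},\varnothing\},
\]
and let $\{n+1\}$ be another name for the state $\varnothing$. As in~\cite{JCM21}, define the real matrix $\bP$, with rows and columns indexed by $[0:n+1]$, by $\bP_{0,0}=0$ and
\[
\bP_{0,j}=\bP_{i,0}=1,\quad
\bP_{i,j}=-f^{[i:n]}_{\{j\}},\qquad i,j\in[n+1].
\]
Let $\PP{j}$ be the determinant of the matrix obtained by deleting row $0$ and column $j$ of $\bP$. The following is~\cite[Theorem~1]{JCM21}, together with its closed form solution.

\begin{theorem}\label{thm:main}
Suppose that $\det\bP\neq0$ and $(-1)^{n+1}\PP{n+1}/\det\bP\geq0$. Then
\begin{equation}\label{eq:lambda}
\begin{aligned}
\lambda^\star_{\{j\}}&=(-1)^j\frac{\PP{j}}{\det\bP}, && j\in[n+1],\\
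\lambda^\star_{\cS}&=0, && \cS\notin\mathbb{S},
\end{aligned}
\end{equation}
defines a schedule that attains the maximum in~\eqref{eq:C}, and $\CLD=\PP{0}/\det\bP$.
\end{theorem}

\begin{rem}
Our proof never uses $\eta_{ds}=0$. Under the same two conditions on $\bP$, it therefore also covers networks with a direct link.
\end{rem}

\begin{rem}
Reverse every link and exchange $s$ with $d$. Reversing the order of the coordinates turns $\bD^T$ into $\bD$, so the new network has cut values $\tilde f^{\Omega}_{\cS}=f^{\Omega^c}_{\cS^c}$. If it satisfies the conditions of Theorem~\ref{thm:main} once its relays are sorted, then the original network has an optimal schedule in which at most one relay listens at a time. This is the dual case noted in~\cite{JCM21}.
\end{rem}

\subsection{Properties of the Cut Values}

\begin{prop}\label{prop:rank}
For all $A,A',B,B'\subseteq[n]$,
\begin{multline}\label{eq:rank}
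r(A,B)+r(A',B')\\
\geq r(A\cap A',B\cup B')+r(A\cup A',B\cap B').
\end{multline}
In particular, $f^{\Omega}_{\cS}$ is submodular in $\Omega$ for fixed $\cS$, and in $\cS$ for fixed $\Omega$.
\end{prop}

\begin{proof}
Let $V(A,B)$ be the span of the columns of $\bH$ in the blocks $\{s\}\cup B$ and the unit vectors of all coordinates in the row blocks $A^c$. Projecting these coordinates away gives
\[
\dim V(A,B)=r(A,B)+\eta|A^c|.
\]
The sum of $V(A,B)$ and $V(A',B')$ is $V(A\cap A',B\cup B')$, and their intersection contains $V(A\cup A',B\cap B')$. The identity $\dim U+\dim W=\dim(U+W)+\dim(U\cap W)$ now gives~\eqref{eq:rank}, since the cardinality terms cancel. Substituting~\eqref{eq:f} gives submodularity in $\Omega$, and~\eqref{eq:f} is symmetric in $\Omega$ and $\cS$.
\end{proof}

For $i\in[0:n]$ and $j\in[n]$, put
\[
\Omega_i=[i+1:n],\qquad
a_i=f^{\Omega_i}_{\varnothing},\qquad
G_{i,j}=f^{\Omega_i}_{\{j\}}-a_i.
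\]
Thus $G_{i,j}$ is the change in the value of $\Omega_i$ when relay $j$ alone switches from listening to transmitting. Since $a_i=r([i],\varnothing)$, we have $0\leq a_0\leq\cdots\leq a_n$.

\begin{prop}\label{prop:G}
For every $j\in[n]$,
\begin{gather}
G_{j,j}\leq0,\qquad G_{i,j}=0\ \text{ for } i>j,\label{eq:below}\\
0\leq G_{0,j}\leq\cdots\leq G_{j-1,j}.\label{eq:above}
\end{gather}
\end{prop}

\begin{proof}
For $i\geq j$, we have $G_{i,j}=r([i]\setminus\{j\},\varnothing)-r([i],\varnothing)\leq0$. For $i>j$ this is zero by~\eqref{eq:source}, because $\eta_{is}\geq\eta_{js}$.

For $i<j$, we have $G_{i,j}=r([i],\{j\})-r([i],\varnothing)\geq0$. If also $i\geq1$, then~\eqref{eq:rank} for the pairs $([i],\{j\})$ and $([i-1],\varnothing)$ reads $G_{i,j}\geq G_{i-1,j}$.
\end{proof}

\noindent\textbf{Example 1.} The three-relay network of~\cite[Example~2]{JCM21} has
\[
(a_i)=\begin{bmatrix}0\\1\\3\\5\end{bmatrix},\qquad
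(G_{i,j})=\begin{bmatrix}6&5&3\\-1&5&3\\0&-2&4\\0&0&-2\end{bmatrix},
\]
with rows $i=0,\ldots,3$ and columns $j=1,2,3$. Each column is non-decreasing when it is read downward from $G_{j,j}$, wrapping around from the bottom to the top. Here the optimal schedule gives times $5/35$, $13/35$, $16/35$, $1/35$ to the states $\{1\}$, $\{2\}$, $\{3\}$, $\varnothing$, and $\CLD=143/35$.\hfill$\diamond$

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

For $x\in\mathbb{R}^n$ and $i\in[0:n]$, let
\[
L_i(x)=a_i+\sum_{j=1}^nG_{i,j}x_j.
\]
Call $x$ \emph{balanced} if $L_0(x)=\cdots=L_n(x)$. In the system
\begin{equation}\label{eq:system}
\bP\,[\,t\ \ x_1\ \cdots\ x_n\ \ z\,]^T=[\,1\ \ 0\ \cdots\ 0\,]^T,
\end{equation}
row $0$ says that $z=1-\sum_jx_j$, and row $i+1$ then says that $t=L_i(x)$. Since $\det\bP\neq0$, there is \emph{exactly one} balanced vector $x^\star$. By Cramer's rule, $x^\star_j=\lambda^\star_{\{j\}}$, $1-\sum_jx^\star_j=\lambda^\star_{\varnothing}$, and the common value of the $L_i(x^\star)$ is $t^\star=\PP{0}/\det\bP$.

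We show in turn that $\CLD\leq t^\star$, that $\bm{\lambda}^\star$ is a schedule, and that it attains $t^\star$.

\subsection{An Upper Bound from a Single Cut}
\label{sec:upper}

Let $\bm{\lambda}$ be any schedule, and let $y_j=\sum_{\cS\ni j}\lambda_{\cS}$ be the total transmit time of relay $j$. By submodularity in the state, adding relay $j$ to a state changes the value of $\Omega_i$ by an amount no greater than $G_{i,j}$. Hence $f^{\Omega_i}_{\cS}\leq a_i+\sum_{j\in\cS}G_{i,j}$. As $a_i\geq0$ and $\sum_{\cS}\lambda_{\cS}\leq1$, it follows that
\begin{equation}\label{eq:upper}
\sum_{\cS}\lambda_{\cS}f^{\Omega_i}_{\cS}
\leq L_i(y)
=t^\star+\sum_{j=1}^nG_{i,j}(y_j-x^\star_j).
\end{equation}
Take $i$ to be the largest index with $y_i>x^\star_i$, or $i=0$ if there is none. By Proposition~\ref{prop:G}, no term of the last sum is positive:
\begin{itemize}
\item for $j<i$, we have $G_{i,j}=0$;
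\item for $j=i$, we have $G_{i,j}\leq0$ and $y_j>x^\star_j$;
\item for $j>i$, we have $G_{i,j}\geq0$ and $y_j\leq x^\star_j$.
\end{itemize}
Every schedule thus has a cut of value at most $t^\star$, so $\CLD\leq t^\star$.

\subsection{Non-Negativity of $\bm{\lambda}^\star$}
\label{sec:nonneg}

For $i\in[0:n]$, let $\Delta_i=L_i-L_{i-1}$, where the index $-1$ stands for $n$. Then $\sum_{i=0}^n\Delta_i=0$ identically. Moreover, \emph{$\Delta_i(x)$ is non-decreasing in every $x_j$ with $j\neq i$}. Indeed, the coefficient of $x_j$ is $G_{i,j}-G_{i-1,j}$. It is non-negative for $1\leq i<j$ by~\eqref{eq:above}, for $i>j$ by~\eqref{eq:below}, and for $i=0$ because $G_{0,j}\geq0\geq G_{n,j}$.

Let $u_j=\max\{x^\star_j,0\}$, so that $u\geq x^\star$ and $u\geq0$. If $i=0$, or if $i\geq1$ and $u_i=x^\star_i$, then
\[
\Delta_i(u)\geq\Delta_i(x^\star)=0.
\]
Otherwise $i\geq1$ and $u_i=0$, and then
\[
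\Delta_i(u)\geq\Delta_i(0)=a_i-a_{i-1}\geq0.
\]
The numbers $\Delta_i(u)$ are non-negative and sum to zero, so they all vanish. Thus $u$ is balanced, and uniqueness gives $x^\star=u\geq0$.

The second hypothesis of the theorem says that $\lambda^\star_{\varnothing}\geq0$. Since the entries of $\bm{\lambda}^\star$ sum to one, $\bm{\lambda}^\star$ is a schedule.

\subsection{Feasibility of the Rate $t^\star$}
\label{sec:feas}

Let $g(\Omega)=\sum_{\cS}\lambda^\star_{\cS}f^{\Omega}_{\cS}$. This function is submodular, by Proposition~\ref{prop:rank} and $\bm{\lambda}^\star\geq0$. By~\eqref{eq:system}, $g(\Omega_i)=t^\star$ for all $i\in[0:n]$. If $\Omega$ is a nonempty cut with smallest element $i$, then $\Omega\cup\Omega_i=\Omega_{i-1}$ and $\Omega\cap\Omega_i=\Omega\setminus\{i\}$. Therefore,
\[
g(\Omega)-g(\Omega\setminus\{i\})\geq g(\Omega_{i-1})-g(\Omega_i)=0.
\]
Removing the elements of $\Omega$ in increasing order gives $g(\Omega)\geq g(\varnothing)=g(\Omega_n)=t^\star$. Together with Section~\ref{sec:upper}, this shows that $\bm{\lambda}^\star$ is optimal and that $\CLD=t^\star$, which proves Theorem~\ref{thm:main}.\hfill$\square$

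\begin{thebibliography}{10}

\bibitem{JCM21}
S.~Jain, M.~Cardone, and S.~Mohajer, ``When an energy-efficient scheduling is optimal for half-duplex relay networks?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2021, arXiv:2105.03064.

\bibitem{ADT11}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp.~1872--1905, 2011.

\bibitem{PE}
F.~Parvaresh and R.~Etkin, ``Efficient capacity computation and power optimization for relay networks,'' arXiv:1111.4244, 2011.

\bibitem{CTK16}
M.~Cardone, D.~Tuninetti, and R.~Knopp, ``On the optimality of simple schedules for networks with multiple half-duplex relays,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, pp.~4120--4134, 2016.

\bibitem{JECM19}
S.~Jain, M.~Elyasi, M.~Cardone, and S.~Mohajer, ``On simple scheduling in half-duplex relay diamond networks,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2019.

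\bibitem{JCMitw}
S.~Jain, M.~Cardone, and S.~Mohajer, ``Operating half-duplex diamond networks with two interfering relays,'' in \emph{Proc. IEEE Inf. Theory Workshop (ITW)}, 2021.

\bibitem{JCM22}
S.~Jain, M.~Cardone, and S.~Mohajer, ``Optimality of energy-efficient scheduling and relaying for half-duplex relay networks,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2022.

\bibitem{Schrijver79}
A.~Schrijver, ``Matroids and linking systems,'' \emph{J. Combin. Theory Ser. B}, vol.~26, pp.~349--369, 1979.

\bibitem{Edmonds70}
J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp.~69--87.

\bibitem{BP94}
A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\end{thebibliography}

\end{document}
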